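\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}

\title{\LARGE\bf Sum of squares certificates for almost all systems\\ with a polynomial Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi and Parrilo asked whether a polynomial vector field with a global polynomial Lyapunov function must have one for which both Lyapunov inequalities are certified by sums of squares (sos). They proved this for homogeneous fields with a homogeneous Lyapunov function, and for planar fields under a condition on the leading form of the Lyapunov function. We prove it for almost every polynomial vector field, in every dimension and degree, with no extra condition on the Lyapunov function. Once the degree of the given function is bounded, all exceptions lie on an algebraic hypersurface that involves only the lowest and highest order terms of the field. The proof uses a second converse theorem, which has no exceptional set: if a polynomial Lyapunov function decays at the largest order that the degrees of the field permit, then an sos Lyapunov function exists. This theorem applies even to some systems for which no Lyapunov function has a positive definite leading form. Both results also hold for switched polynomial systems.
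\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R^n$ be a polynomial map with $f(0)=0$. The standard way to prove that the origin is globally asymptotically stable (GAS) for
\begin{equation}\label{eq:ode}
\dot x=f(x)
\end{equation}
is to find a radially unbounded function $V$ with $V(0)=0$ and
\begin{equation}\label{eq:lyap}
V(x)>0,\qquad \dot V(x)=\langle\nabla V(x),f(x)\rangle<0\qquad\forall x\ne0.
\end{equation}
We call such a $V$ a \emph{Lyapunov function}. The approach of Parrilo~\cite{Parrilo} looks for a polynomial Lyapunov function $W$ that satisfies
\begin{equation}\label{eq:sos}
W\ \text{sos},\qquad -\dot W\ \text{sos},
\end{equation}
where ``sos'' means a sum of squares of polynomials. For each degree of $W$, these are semidefinite programming constraints. We call a Lyapunov function satisfying (\ref{eq:sos}) an \emph{sos Lyapunov function}. Nonnegative polynomials need not be sos, so something may be lost in passing from (\ref{eq:lyap}) to (\ref{eq:sos}). Ahmadi and Parrilo~\cite{AP} posed the following question.

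\medskip
\noindent{\bf Problem 1:} If (\ref{eq:ode}) has a polynomial Lyapunov function, must it have an sos Lyapunov function of some degree?
\medskip

They answered it positively when $f$ and $V$ are both homogeneous~\cite[Thm.~3.3]{AP}, with an extension to switched homogeneous systems~\cite[Prop.~3.9]{AP}. They also answered it when $n=2$ and the top homogeneous component of $V$ is positive definite~\cite[Thm.~3.5]{AP}. In dimension three or more, these results concern a set of measure zero among the vector fields of any given degree $d\ge2$. We give a positive answer outside a set of measure zero.

\subsection{Contributions}

In Section~\ref{sec:rate} we replace homogeneity by a condition on the rate of decay. Let $e\le d$ be odd integers such that all monomials of $f$ have degree between $e$ and $d$. We show that if a polynomial Lyapunov function satisfies
\begin{equation}\label{eq:introrate}
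-\dot V\ \ge\ c\,\big(\|x\|^{e-1}+\|x\|^{d-1}\big)\,V
\end{equation}
for some $c>0$, then an sos Lyapunov function exists (Theorem~\ref{thm:rate}). Inequality (\ref{eq:introrate}) is automatic under the hypotheses of~\cite[Thm.~3.3]{AP}. It does not require any homogeneous component of $V$ or $\dot V$ to be definite, and Example~\ref{ex} shows that this freedom matters. The main step is the construction of a denominator for Hilbert's 17th problem that varies slowly along trajectories, and can therefore be absorbed into the Lyapunov function (Lemma~\ref{lem:multiplier}).

In Section~\ref{sec:generic} we prove our main result: Problem~1 has a positive answer for almost every vector field, in every dimension and degree (Theorem~\ref{thm:generic}). The given Lyapunov function is arbitrary. Only the lowest and highest order terms of $f$ have to be generic, and for Lyapunov functions of bounded degree it is enough that they avoid one algebraic hypersurface. Theorems~\ref{thm:rate} and~\ref{thm:generic} are both proved for switched systems.

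For the two classes studied in~\cite{AP} we can say more. In the plane, the condition on $V$ can be dropped as soon as the highest order terms of $f$ are generic (Theorem~\ref{thm:planar}). For homogeneous fields of odd degree $d$, the homogeneity of $V$ can be dropped with at most one exception on each line $\{f+t\|x\|^{d-1}x:t\in\R\}$ (Theorem~\ref{thm:homog}).

We make no claim about Problem~1 for the fields that these theorems leave out, and we do not bound the degree of the sos Lyapunov function.

\subsection{Related literature}

The closest work is~\cite{AP}, which takes $W$ to be a high power of $V$ or of $1+V$ and applies Positivstellens\"atze of Scheiderer. We keep the idea of taking a high power. We also follow Scheiderer~\cite{Scheiderer} in working in a ring of fractions whose set of real points is compact.

Peet~\cite{Peet} and Peet and Papachristodoulou~\cite{PP} construct polynomial Lyapunov functions for exponentially stable systems on bounded sets. Zhao, Zhao and Gan~\cite{ZZG} determine the worst-case order of their degree. In~\cite{PP,ZZG} the function is sos, but no global certificate for its derivative is given. Ahmadi and El Khadir~\cite{AEK} prove that asymptotically stable homogeneous fields have \emph{rational} Lyapunov functions with sos certificates. The hypothesis of Problem~1 cannot be weakened to GAS~\cite{AKP}, even for homogeneous planar fields, as Liu and Fitzsimmons~\cite{LF} have shown.

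Several of our tools come from elsewhere. Ascending chains of ideals were used to control polynomials along trajectories by Novikov and Yakovenko~\cite{NY}. The Taylor homomorphism in Lemma~\ref{lem:multiplier} is a classical device of differential algebra~\cite{Seidenberg}. Lemma~\ref{lem:patch} combines weighted polynomial approximation, as in~\cite{Peet}, with the patching of Lyapunov functions at zero and infinity, as in~\cite{APA}. The absence of invariant varieties for generic foliations goes back to Jouanolou~\cite{Jouanolou} and, in higher dimension, to Coutinho and Pereira~\cite{CP} among others. We derive the version we need from a theorem of Loray and Rebelo~\cite{LR}.

\section{Preliminaries}\label{sec:prelim}

We work throughout with a switched system
\begin{equation}\label{eq:switched}
\dot x=f_j(x),\qquad j\in\{1,\dots,m\},
\end{equation}
where each $f_j$ is polynomial and $f_j(0)=0$. System (\ref{eq:ode}) is the case $m=1$. We write $\dot V_j=\langle\nabla V,f_j\rangle$. A Lyapunov function for (\ref{eq:switched}), sos or not, must meet the conditions of the introduction for every $j$. A \emph{form} is a homogeneous polynomial, and a \emph{Lyapunov form} is a Lyapunov function that is a form. The letters $c$ and $C$ denote positive constants that may change from line to line. We set
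\[
\Omega=\R^n\setminus\{0\},\qquad s=\|x\|^2,\qquad\theta=s(1+s).
\]

Fix odd integers $1\le e_j\le d_j$ such that all monomials of $f_j$ have degree between $e_j$ and $d_j$. Define
\[
\rho_j=s^{(e_j-1)/2}(1+s)^{(d_j-e_j)/2},\qquad
\delta_jp=\frac{\langle\nabla p,f_j\rangle}{\rho_j}.
\]
The polynomial $\rho_j$ is sos and is comparable to $\|x\|^{e_j-1}+\|x\|^{d_j-1}$. The operator $\delta_j$ is a derivation of the field $\R(x)$ of rational functions. We say that $V$ has \emph{full rate} on a subset of $\Omega$ if, for some $c>0$,
\[
V>0\quad\text{and}\quad\delta_jV\le-cV\qquad(j=1,\dots,m)
\]
hold on that subset. For $m=1$, a Lyapunov function has full rate on $\Omega$ exactly when it satisfies (\ref{eq:introrate}).

We use two standard consequences of the \L ojasiewicz inequality~\cite[Sec.~2.6]{BCR}. If a polynomial is positive on $K\setminus\{0\}$, where $K$ is compact and semialgebraic, then it is at least $cs^M$ on $K$ for some $M$. A radially unbounded polynomial grows at least like a positive power of $\|x\|$.

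\section{A converse SOS Lyapunov theorem without homogeneity}\label{sec:rate}

We begin with the rings in which the certificates will be found. Put $x_0=1$, and let $B$ be the $\R$-algebra generated by
\[
\frac{x_ix_k}{s}\quad(1\le i,k\le n),\qquad\frac{x_ix_k}{1+s}\quad(0\le i,k\le n).
\]
It is Noetherian, and its elements are bounded on $\Omega$. Each monomial of $f_j$ is the product of a variable, a monomial of degree $e_j-1$, and a monomial of degree at most $d_j-e_j$. Hence
\begin{equation}\label{eq:linear}
\delta_jx_i\in Bx_1+\dots+Bx_n.
\end{equation}
It follows that $\delta_js/s$ and $\delta_j\theta/\theta$ belong to $B$, and that $\delta_jB\subseteq B$. It also follows that the $B$-module $\cM_N$ spanned by the polynomials of degree at most $N$ is closed under each $\delta_j$.

An \emph{invariant module} is a $B$-submodule of some $\cM_N$ that is closed under each $\delta_j$. Such a module is finitely generated, and its elements become polynomials when multiplied by a power of $\theta$. Our first lemma attaches an invariant module to any polynomial Lyapunov function.

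\begin{lemma}\label{lem:dominated}
Let $V$ be a polynomial Lyapunov function of degree $N$ for (\ref{eq:switched}). Then
\[
J=\{p\in\cM_N:\ p/V\text{ is bounded on }\Omega\}
\]
is an invariant module.
\end{lemma}

\begin{proof}
Clearly $J$ is a $B$-module. Fix $p\in J$ and $\delta=\delta_j$. Since $\cM_N$ is Noetherian, there are $l\ge2$ and $b_i\in B$ with $\delta^lp=\sum_{i<l}b_i\delta^ip$. By (\ref{eq:linear}) we have $\|f_j/\rho_j\|\le C\|x\|$, so solutions of $x'=f_j(x)/\rho_j(x)$ that start in $\Omega$ exist and remain in $\Omega$ for all time. For such a solution, let $y(t)=p(x(t))$. Since $V(x(t))$ decreases, the supremum norms on $[0,1]$ satisfy
\[
\|y\|_\infty\le C_1V(x(0)),\qquad\|y^{(l)}\|_\infty\le C_1\max_{i<l}\|y^{(i)}\|_\infty,
\]
with $C_1$ independent of $x(0)$. The standard interpolation inequality for intermediate derivatives gives a constant $C_2$, depending only on $l$ and $C_1$, such that
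\[
\max_{i<l}\|y^{(i)}\|_\infty\le\frac1{2C_1}\|y^{(l)}\|_\infty+C_2\|y\|_\infty.
\]
Therefore $|\delta p(x(0))|=|y'(0)|\le2C_1C_2V(x(0))$, and $\delta p\in J$.
\end{proof}

Taking $p=V$ shows that every polynomial Lyapunov function satisfies $-\dot V_j\le C\rho_jV$. This is the reason for the term ``full rate''.

We will use two Positivstellens\"atze. A \emph{real point} of an $\R$-algebra $\cA$ is an $\R$-algebra homomorphism $\eta:\cA\to\R$.

\begin{theorem}[Stengle,~\cite{Stengle}]\label{thm:stengle}
If a polynomial $p$ is positive on $\Omega=\{s\ne0\}$, then $\sigma p=s^{2\nu}+\tau$ for some integer $\nu\ge0$ and some sos polynomials $\sigma,\tau$.
\end{theorem}

\begin{theorem}[Schm\"udgen,~\cite{Schmudgen}]\label{thm:schmudgen}
Let $\cA$ be a finitely generated $\R$-algebra whose set of real points is compact. If $u\in\cA$ and $\eta(u)>0$ for every real point $\eta$, then $u$ is a sum of squares in $\cA$.
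\end{theorem}

Call a finitely generated subalgebra $\cA$ of $\R(x)$ \emph{admissible} if it contains $B$, is closed under each $\delta_j$, and has a compact set of real points. Given a nonzero invariant module $I$ with generators $h_1,\dots,h_r$, put
\[
Q=h_1^2+\dots+h_r^2,\qquad\cA_I=\cA\big[\,h_ih_k/Q:\ 1\le i,k\le r\,\big].
\]
This algebra contains $ab/Q$ for all $a,b\in I$. In particular it contains $\delta_jQ/Q$, and so it is closed under each $\delta_j$ when $\cA$ is admissible. The identity $\sum_{i,k}(h_ih_k/Q)^2=1$ bounds the new generators at every real point. Thus $\cA_I$ is admissible whenever $\cA$ is. The same identity shows that $B$ is admissible.

An admissible algebra may have real points that are not limits of points of $\Omega$. Positivity on $\Omega$ is therefore not enough to apply Theorem~\ref{thm:schmudgen}. The next lemma removes the offending points while keeping the algebra admissible.

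\begin{lemma}\label{lem:multiplier}
Let $\cA$ be admissible and let $u=p/q\in\cA$, where $p$ is a polynomial that is positive on $\Omega$ and $q$ is a nonzero sos polynomial. Then there is an invariant module $I$, with a generating set that includes a power of $s$, such that $u+\varepsilon$ is a sum of squares in $\cA_I$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
Take $\sigma,\tau,\nu$ from Theorem~\ref{thm:stengle}. Write $\sigma q=\sum_ia_i^2$ and $s^{2\nu}+\tau=\sum_kb_k^2$ with polynomials $a_i,b_k$ and $b_1=s^\nu$. Then
\begin{equation}\label{eq:identity}
(-u)\sum_ia_i^2+\sum_kb_k^2=0.
\end{equation}
Let $I$ be the smallest invariant module that contains all the $a_i$ and $b_k$. Choose generators $h_1=s^\nu,h_2,\dots,h_r$, and define $Q$ and $\cA_I$ as above. By Theorem~\ref{thm:schmudgen}, it suffices to show that $\eta(u)\ge0$ for every real point $\eta$ of $\cA_I$.

Suppose that $\eta(u)<0$. Let
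\[
\mathfrak p=\{b\in\cA_I:\ \eta(\delta_{j_1}\cdots\delta_{j_l}b)=0\ \text{ for all }l\ge0\text{ and all }j_1,\dots,j_l\}.
\]
By the Leibniz rule, $\mathfrak p$ is an ideal. It is closed under each $\delta_j$, and $1\notin\mathfrak p$. For any $j_1,\dots,j_l$, the Leibniz rule also shows that
\[
T(b)=\sum_{\alpha_1,\dots,\alpha_l\ge0}\eta\big(\delta_{j_1}^{\alpha_1}\cdots\delta_{j_l}^{\alpha_l}b\big)\,
\frac{t_1^{\alpha_1}\cdots t_l^{\alpha_l}}{\alpha_1!\cdots\alpha_l!}
\]
defines a ring homomorphism $T:\cA_I\to\R[[t_1,\dots,t_l]]$. For $h\in I$, multiply (\ref{eq:identity}) by $h^2/Q^2$ and apply $T$ to get
\[
T(-u)\sum_iT(a_ih/Q)^2+\sum_kT(b_kh/Q)^2=0.
\]
The series $T(-u)$ has a positive constant term, so it is the square of a unit. A sum of squares of real power series vanishes only if every term vanishes. Hence $T(a_ih/Q)=T(b_kh/Q)=0$. Taking the coefficient of $t_1\cdots t_l$, for all choices of $j_1,\dots,j_l$, shows that $a_ih/Q$ and $b_kh/Q$ lie in $\mathfrak p$.

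Consequently the $B$-module
\[
I'=\{a\in I:\ ah/Q\in\mathfrak p\text{ for all }h\in I\}
\]
contains all the $a_i$ and $b_k$. It is invariant, because
\[
\frac{(\delta_ja)h}{Q}=\delta_j\Big(\frac{ah}{Q}\Big)-\frac{a\,\delta_jh}{Q}+\frac{ah}{Q}\cdot\frac{\delta_jQ}{Q}.
\]
By minimality, $I'=I$. Then $1=\sum_ih_i^2/Q\in\mathfrak p$, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:rate}
System (\ref{eq:switched}) has a polynomial Lyapunov function with full rate on $\Omega$ if and only if it has a polynomial Lyapunov function $W$ such that
\[
W\ \text{is sos}\qquad\text{and}\qquad-\dot W_j-\rho_jW\ \text{is sos for }j=1,\dots,m.
\]
In particular, such a $W$ is an sos Lyapunov function.
\end{theorem}

\begin{proof}
Any such $W$ has full rate, and $-\dot W_j$ is sos because $\rho_jW$ is. Conversely, let $V$ be a polynomial Lyapunov function with full rate on $\Omega$. Choose generators $v_1=V,v_2,\dots,v_r$ of the module $J$ of Lemma~\ref{lem:dominated}, and let $U=\sum_iv_i^2$. Then $V^2\le U\le CV^2$ on $\Omega$. The functions
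\[
u_j=-\frac{V\,\delta_jV}{U}
\]
belong to the admissible algebra $B_J$. Since $V$ has full rate, there is an $\varepsilon>0$ with $u_j\ge3\varepsilon$ on $\Omega$ for all $j$.

Each $u_j-2\varepsilon$ has the form required in Lemma~\ref{lem:multiplier}, with $q=\theta^{2l}U$ and $l$ large. Apply that lemma $m$ times in succession, starting from $B_J$. We obtain an admissible algebra $\cA\supseteq B_J$ in which every $u_j-\varepsilon$ is a sum of squares. Let $Q_1,\dots,Q_m$ be the denominators introduced in these steps. For $l$ large,
\[
F=\theta\cdot(\theta^{2l}U)\cdot(\theta^{2l}Q_1)\cdots(\theta^{2l}Q_m)
\]
is a product of polynomials that are positive on $\Omega$, and $\cA\subseteq\R[x][1/F]$. Moreover $\delta_jF/F\in\cA$, since $\cA$ contains $\delta_j\theta/\theta$, $\delta_jU/U$ and each $\delta_jQ_i/Q_i$.

Every element of $\cA$ is bounded on the real points of $\cA$. By Theorem~\ref{thm:schmudgen}, we can therefore choose an integer $k\ge1$ such that
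\[
k\varepsilon-\frac{V^2}{U}\Big(1+\frac{\delta_jF}{F}\Big)
\]
is a sum of squares in $\cA$ for every $j$. Let $H=V^kF$. Then
\[
-\frac{\delta_jH}{H}-1=\frac{U}{V^2}\left[k(u_j-\varepsilon)+k\varepsilon-\frac{V^2}{U}\Big(1+\frac{\delta_jF}{F}\Big)\right].
\]
Since $U/V^2=\sum_i(v_i/V)^2$, the right side is a sum of squares in $\R[x][1/H]$. Hence for a large integer $M$, all of
\[
S_j=H^{2M}\Big(-\frac{\delta_jH}{H}-1\Big),\qquad j=1,\dots,m,
\]
are sos polynomials. Let $W=H^{2M}$. It is a square, and
\[
-\dot W_j-\rho_jW=2M\rho_jS_j+(2M-1)\rho_jW
\]
is sos. Finally, $W$ vanishes at the origin and is positive on $\Omega$. Each $Q_i$ is at least a power of $s$, so $H\ge V^{k+2}$ for $\|x\|\ge1$. Thus $W$ is radially unbounded.
\end{proof}

If the $f_j$ are homogeneous and have a Lyapunov form, then their degrees are odd. Taking $e_j=d_j$, the form has full rate by compactness of the unit sphere. So the hypotheses of~\cite[Thm.~3.3 and Prop.~3.9]{AP} are special cases of ours. In that setting,~\cite{AP} also makes $W$ homogeneous.

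\subsection{The rate requirement near zero and near infinity}

To apply Theorem~\ref{thm:rate}, it is enough to check the rate for small and for large $x$, and different polynomials may be used for the two checks.

\begin{lemma}\label{lem:patch}
Suppose that (\ref{eq:switched}) has a smooth Lyapunov function $\Phi$. Suppose also that a polynomial $V_0$ with $V_0(0)=0$ has full rate on a punctured neighborhood of the origin, and that a radially unbounded polynomial $V_\infty$ has full rate outside a ball. Then there is a polynomial Lyapunov function with full rate on $\Omega$.
\end{lemma}

\begin{proof}
Let $G=\gamma sV_\infty^{2k}$. Since $\delta_js/s$ is bounded, for large $k$ we have $\delta_jG\le-G$ outside a ball. Take $\gamma>0$ so small that this holds wherever $G\ge1/2$. The set $K=\{G\le2\}$ is compact, and $G\le Cs$ on $K$.

We first construct a polynomial with full rate on $K\setminus\{0\}$. Choose $\alpha>0$ and $M\ge1$ so that, on $\{0<\Phi\le2\alpha\}$, the polynomial $V_0$ has full rate and $V_0^2\ge s^M$. Let $\chi$ be a smooth function that vanishes on $(-\infty,\alpha]$ and has positive derivative on $(\alpha,\infty)$. Put
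\[
P_0=V_0^2+\Lambda\chi(\Phi)^2.
\]
For large $\Lambda$, we have $P_0>0$ and $\delta_jP_0<0$ on the compact set $K\cap\{\Phi\ge\alpha\}$. On $\{\Phi\le\alpha\}$ we have $P_0=V_0^2$. So $P_0$ has full rate on $K\setminus\{0\}$, and $P_0\ge cs^M$ there.

The function $\psi=\chi(\Phi)/s^M$ is smooth on $\R^n$. Let $q$ be a polynomial that is within $\varepsilon\in(0,1)$ of $\psi$ in the $C^1$ norm on $K$, and put
\[
P=V_0^2+s^{2M}(\Lambda q^2+\varepsilon).
\]
On $K\setminus\{0\}$ we have $|P-P_0|+|\delta_j(P-P_0)|\le C\varepsilon s^M$. Fixing a small $\varepsilon$, we obtain $c_0\in(0,1]$ with $\delta_jP\le-2c_0P$ on $K\setminus\{0\}$. Also $P\ge\varepsilon s^{2M}$ on all of $\R^n$.

Now let $V=P+G^L$. It vanishes at the origin, is positive on $\Omega$, and is radially unbounded. We check that $\delta_jV\le-c_0V$ on $\Omega$ when $L$ is large. The constants below do not depend on $L$.
\begin{itemize}
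\item Where $G\le1/2$, we have $|\delta_j(G^L)|+G^L\le CLG^{L-1}\le CL2^{-L}s^{2M}\le c_0P$.
\item Where $1/2\le G\le2$, both $P$ and $G^L$ satisfy the required inequality.
\item Where $G\ge2$, we have $|\delta_jP|+P\le CG^{M'}$ for some $M'$. Hence $\delta_jV+V\le CG^{M'}-(L-1)G^L\le0$. \qedhere
\end{itemize}
\end{proof}

The following example shows that Theorem~\ref{thm:rate} reaches systems to which no argument based on a positive definite leading form can apply.

\begin{example}\label{ex}
Consider the cubic vector field
\begin{align*}
\dot x_1&=-x_1+4x_1^3-x_1^2x_2-6x_1x_2^2-x_2^3,\\
\dot x_2&=-x_2+x_1^3+4x_1^2x_2+x_1x_2^2-6x_2^3,\\
\dot z&=2x_1^2+18x_1x_2-2x_2^2-(1+9x_1^2+9x_2^2+z^2)z.
\end{align*}
Its cubic part leaves the plane $z=0$ invariant. There it equals the field of Liu and Fitzsimmons, along which no positive definite form is nonincreasing~\cite[Thm.~II.2]{LF}. The top homogeneous component of a polynomial Lyapunov function is nonincreasing along the cubic part, so it is never positive definite. We show that an sos Lyapunov function exists nevertheless.

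Take $e=1$ and $d=3$. Let $(r,\varphi)$ be polar coordinates in the $(x_1,x_2)$ plane, so that $\rho=1+r^2+z^2$. With $a=\cos2\varphi$, $b=\sin2\varphi$ and $w=z-b$, we have
\[
\dot r=r^3(5a-1)-r,\qquad\dot b=2ar^2,\qquad\dot z=r^2(2a-9w)-z-z^3.
\]
The function $r^2\exp(-5b)$ has logarithmic derivative $-2r^2-2$, so $r\to0$. The equation for $z$ then gives $z\to0$. The linearization at the origin is $-I$. Hence the origin is GAS, a smooth Lyapunov function exists by the classical converse theorem~\cite[Thm.~4.17]{Khalil}, and $V_0=r^2+z^2$ has full rate near the origin.

For $V_\infty$ we take the polynomial $V_1+V_2$, where
\[
V_1=r^4\big((4-z)^{40}+Aw^2\big),\qquad V_2=(1+r^4)(z/4)^{2L}.
\]
For $A>0$ we have $V_1\ge cr^4$, so $V_\infty$ is radially unbounded. For $|z|\le8$ and $r\to\infty$,
\[
r^{-6}\dot V_1=\big[4(5a-1)(4-z)^{40}-40(4-z)^{39}(2a-9w)\big]-(22-20a)Aw^2+O(r^{-2}).
\]
When $w=0$, the bracket equals $(4-b)^{40}\big(-4-20ab/(4-b)\big)$, which is negative because $|ab|\le1/2$. By compactness, we can fix $A$ so large that $V_1$ has full rate on $\{|z|\le8,\ r\ge r_0\}$ for some $r_0\ge1$.

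For $|z|\ge2$ we have $\dot z/z\le-\rho$, and hence $\delta V_2\le-(2L-C)V_2$. For $|z|\le2$ we have $|\delta V_2|+V_2\le CL4^{-L}(1+r^4)$. For $|z|\ge8$ and $L\ge20$ we have $|\delta V_1|+V_1\le C(1+r^4)z^{40}\le CV_2$. These constants do not depend on $L$. So for large $L$, the polynomial $V_\infty$ has full rate outside a ball. Lemma~\ref{lem:patch} and Theorem~\ref{thm:rate} now give an sos Lyapunov function.
\end{example}

\section{Working with the extreme homogeneous components of $f$}\label{sec:generic}

We now show that, for almost all systems, any polynomial Lyapunov function can be exchanged for one with full rate. In this section $1\le e\le d$ are integers of either parity, and all monomials of all the $f_j$ have degree between $e$ and $d$. We write $f_j^{(k)}$ for the homogeneous component of degree $k$ of $f_j$, and $f^{(k)}=(f_1^{(k)},\dots,f_m^{(k)})$. Our aim is to find Lyapunov forms for $f^{(e)}$ and $f^{(d)}$.

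A homogeneous vector field $g$ has an \emph{expanding ray} if $g(\xi)=\lambda\xi$ for some unit vector $\xi\in\R^n$ and some $\lambda>0$.

\begin{lemma}\label{lem:ray}
If the origin is GAS for $f_j$, then neither $f_j^{(e)}$ nor $f_j^{(d)}$ has an expanding ray.
\end{lemma}

\begin{proof}
Write $x=r\omega$ with $\|\omega\|=1$, and divide the field by $r^{e-1}$. This gives the smooth system
\[
r'=r\langle\omega,F\rangle,\qquad\omega'=F-\langle\omega,F\rangle\omega,\qquad F=r^{-e}f_j(r\omega)=f_j^{(e)}(\omega)+O(r)
\]
on $\R\times S^{n-1}$. An expanding ray of $f_j^{(e)}$ gives an equilibrium $(0,\xi)$, at which $dr$ is a left eigenvector of the linearization with eigenvalue $\lambda>0$. So $dr$ does not vanish on the unstable subspace, and the unstable manifold contains a point with $r>0$. The corresponding point of $\Omega$ is reached from points arbitrarily close to the origin. This contradicts stability.

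For $f_j^{(d)}$, put $y=1/r$ and divide the field by $r^{d-1}$. We get $y'=-y\langle\omega,F\rangle$ and the same equation for $\omega$, now with $F=y^df_j(\omega/y)=f_j^{(d)}(\omega)+O(y)$. An expanding ray gives an equilibrium $(0,\xi)$ whose stable manifold contains a point with $y>0$. The forward orbit of that point is unbounded in $\R^n$, again a contradiction.
\end{proof}

Call a homogeneous vector field of degree $k$, or a tuple of such fields, \emph{generic} if the family of all its coefficients is algebraically independent over $\Q$. A complex homogeneous field $g$ on $\C^n$ induces a foliation of $\C\mathbb P^{n-1}$ by curves. Its singular points are the points $[\xi]$ with $g(\xi)\in\C\xi$. We need the following result.

\begin{theorem}[Loray and Rebelo,~\cite{LR}]\label{thm:LR}
Let $n\ge3$ and $k\ge2$. There is a nonempty open set of complex homogeneous vector fields of degree $k$ on $\C^n$ for which the induced foliation has finitely many singular points and every regular leaf is dense in $\C\mathbb P^{n-1}$.
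\end{theorem}

\begin{lemma}\label{lem:lines}
Let $g=(g_1,\dots,g_m)$ be a generic tuple of real homogeneous fields of degree $k\ge1$, with $(k,m)\ne(1,1)$. Let $P$ be a nonzero form of positive degree whose real zero set $Z$ is forward invariant under each $g_j$. Then $Z\cap S^{n-1}$ is finite.
\end{lemma}

\begin{proof}
This is clear for $n\le2$, so let $n\ge3$. Suppose first that $k\ge2$. Let $D$ denote differentiation along $g_1$, and let $Y\subseteq\C\mathbb P^{n-1}$ be the common zero set of the forms $P,DP,D^2P,\dots$. Every nonzero point of $Z$ gives a point of $Y$, so it suffices to show that $Y$ is finite.

The open set of Theorem~\ref{thm:LR} contains a generic field $\tilde g$, and some automorphism of the field $\C$ maps the coefficients of $g_1$ to those of $\tilde g$. This automorphism maps $P$ to a nonzero form $\tilde P$. It maps $Y$ bijectively onto the set $\tilde Y$ defined in the same way by $\tilde P$ and $\tilde g$. By Taylor's formula, $\tilde Y$ contains the leaf through each of its points that is regular for the foliation. Since $\tilde Y$ is closed and proper, and such leaves are dense, it contains only singular points of the foliation. So $\tilde Y$ and $Y$ are finite.

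Now let $k=1$ and $m\ge2$, and write $g_j(x)=A_jx$. By analyticity, $\exp(tA_j)$ preserves $Z$ for all real $t$. The matrices $A_1,A_2$ generate a Lie algebra that contains $\mathfrak{sl}_n(\R)$. Indeed, this is a Zariski open condition defined over $\Q$, and it holds for $\mathrm{diag}(2,4,\dots,2^n)$ and the all-ones matrix. The closed group of invertible matrices preserving $Z$ therefore contains $SL_n(\R)$, which is transitive on $\Omega$. Hence $Z=\{0\}$.
\end{proof}

The extreme homogeneous components of a Lyapunov function satisfy only weak inequalities. For generic fields, the next proposition makes these strict.

\begin{proposition}\label{prop:strict}
Let $g=(g_1,\dots,g_m)$ be a generic tuple of real homogeneous fields of degree $k\ge1$, with $(k,m)\ne(1,1)$. Suppose that
\begin{itemize}
\item[(a)] some nonzero nonnegative form $P$ of degree $l>0$ satisfies $\langle\nabla P,g_j\rangle\le0$ for all $j$;
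\item[(b)] no $g_j$ has an expanding ray.
\end{itemize}
Then $k$ is odd, and $g$ has a Lyapunov form of degree $l$.
\end{proposition}

\begin{proof}
The resultant of the entries of $g_j$ is nonzero, so $g_j$ vanishes only at the origin. Together with (b), this gives
\begin{equation}\label{eq:contract}
g_j(\xi)=\lambda\xi,\quad\|\xi\|=1\quad\Longrightarrow\quad\lambda<0.
\end{equation}
Suppose that $k$ is even. Replacing $\xi$ by $-\xi$ changes the sign of $\lambda$, so $g_1(\xi)$ is never parallel to $\xi$. Then $n\ge2$, and the map $g_1/\|g_1\|$ of $S^{n-1}$ is homotopic to the identity. This is impossible, since an even map of the sphere has even degree. Hence $k$ is odd.

By quantifier elimination, the set of tuples that satisfy (a) for the given $l$ is described by the signs of finitely many nonzero polynomials with integer coefficients. None of these vanishes at $g$, so the set contains a neighborhood of $g$. In particular, (a) holds for the fields $g_j+\varepsilon s^{(k-1)/2}x$ for some $\varepsilon>0$. Let $P$ now denote a form that works for these fields. Euler's identity gives
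\begin{equation}\label{eq:euler}
\langle\nabla P,g_j\rangle\le-\varepsilon l\,s^{(k-1)/2}P,\qquad j=1,\dots,m.
\end{equation}

The zero set $Z$ of $P$ is forward invariant under each $g_j$. By Lemma~\ref{lem:lines}, $Z\setminus\{0\}$ consists of finitely many rays, and each of them must be forward invariant. By (\ref{eq:contract}), there is an open neighborhood $O$ of $Z\cap S^{n-1}$ in the sphere on which $\langle x,g_j(x)\rangle<0$ for all $j$. On the compact set $S^{n-1}\setminus O$, the left side of (\ref{eq:euler}) is bounded above by a negative constant. The degree $l$ is even because $P$ is nonnegative. So for small $\beta>0$, the positive definite form $P+\beta s^{l/2}$ has negative derivative along each $g_j$ on the whole sphere.
\end{proof}

\begin{proposition}\label{prop:hypersurface}
Fix $n$ and $m$. For all $k,N\ge1$ there is a nonzero integer polynomial $\Delta_{k,N}$, in the coefficients of an $m$-tuple of homogeneous fields of degree $k$, with the following property. If (\ref{eq:switched}) has a polynomial Lyapunov function of degree at most $N$, if $k\in\{e,d\}$, and if $\Delta_{k,N}(f^{(k)})\ne0$, then $f^{(k)}$ has a Lyapunov form.
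\end{proposition}

\begin{proof}
If $k=m=1$, take $\Delta_{1,N}=\prod_{i\le i'}(\lambda_i+\lambda_{i'})$, where the $\lambda_i$ are the eigenvalues of the linear field. When this is nonzero, the linearization $f^{(1)}$ has no eigenvalue on the imaginary axis. Stability then forces all its eigenvalues into the open left half-plane, so it has a quadratic Lyapunov form.

Otherwise, let $E$ be the set of all tuples $g$ that satisfy (a) for some $l\le N$, satisfy (b), and have no Lyapunov form of degree at most $N$. By quantifier elimination, $E$ is described by the signs of finitely many nonzero integer polynomials. Let $\Delta_{k,N}$ be their product. A point of $E$ at which $\Delta_{k,N}\ne0$ would be an interior point of $E$. Then $E$ would contain a generic tuple, contrary to Proposition~\ref{prop:strict}. Hence $\Delta_{k,N}$ vanishes on $E$.

Let $V$ be a polynomial Lyapunov function of degree at most $N$. Consider the inequalities $V(tx)\ge0$ and $\dot V_j(tx)\le0$ as $t\to0^+$ and as $t\to\infty$. They show that the lowest homogeneous component of $V$ satisfies (a) for $f^{(e)}$, and that the top component satisfies (a) for $f^{(d)}$. Condition (b) holds for both tuples by Lemma~\ref{lem:ray}. Since $f^{(k)}\notin E$, it has a Lyapunov form.
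\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:generic}
Fix $n,m\ge1$ and $1\le e\le d$. Consider the vector space of systems (\ref{eq:switched}) whose monomials have degree between $e$ and $d$.
\begin{itemize}
\item[(i)] If such a system has a polynomial Lyapunov function of degree at most $N$, and
\[
\Delta_{e,N}(f^{(e)})\,\Delta_{d,N}(f^{(d)})\ne0,
\]
then it has an sos Lyapunov function.
\item[(ii)] Outside a countable union of algebraic hypersurfaces, and hence for Lebesgue almost every system in this space, a polynomial Lyapunov function exists if and only if an sos Lyapunov function exists.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), Proposition~\ref{prop:hypersurface} gives Lyapunov forms $V_0$ for $f^{(e)}$ and $V_\infty$ for $f^{(d)}$. Definite forms have even degree, so $e$ and $d$ are odd, and we may take $e_j=e$ and $d_j=d$. Near the origin,
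\[
\langle\nabla V_0,f_j\rangle=\langle\nabla V_0,f_j^{(e)}\rangle+O(\|x\|^eV_0)\le-c\|x\|^{e-1}V_0.
\]
In the same way, $\langle\nabla V_\infty,f_j\rangle\le-c\|x\|^{d-1}V_\infty$ outside a ball. Apply Lemma~\ref{lem:patch}, with the given polynomial Lyapunov function as $\Phi$, and then Theorem~\ref{thm:rate}. This proves (i). Part (ii) follows by taking the union of the hypersurfaces over $N$.
\end{proof}

The case $m=e=1$ covers all vector fields of degree at most $d$ that vanish at the origin. When $d$ is even, the proof shows that almost none of them has a polynomial Lyapunov function, so the substance of the theorem lies in odd degree. There, the fields with a polynomial Lyapunov function include an open cone around $-x-s^{(d-1)/2}x$.

Part (i) also applies to rational data. Among the fields with integer coefficients in $[-T,T]$, the proportion lying on a fixed hypersurface is $O(1/T)$. This bounds the proportion that have a Lyapunov function of degree at most $N$ but no sos Lyapunov function.

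\subsection{Planar and homogeneous vector fields}

We end with sharper statements for a single vector field in the two classes of~\cite{AP}. In the plane, nothing needs to be assumed about the lower order terms. For this we use the planar theorem of~\cite{AP}, in the form established by its proof.

\begin{theorem}[{Ahmadi and Parrilo,~\cite[Thm.~3.5]{AP}}]\label{thm:APplanar}
Let $V$ be a polynomial Lyapunov function of a planar polynomial vector field, with positive definite top homogeneous component. Then $-\frac{d}{dt}(1+V)^{2k}$ is sos for some integer $k\ge1$.
\end{theorem}

\begin{theorem}\label{thm:planar}
Let $f$ be a planar polynomial vector field of degree $d$ with $\Delta_{d,N}(f^{(d)})\ne0$. If $f$ has a polynomial Lyapunov function $V$ of degree at most $N$, then it has an sos Lyapunov function.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:hypersurface}, $f^{(d)}$ has a Lyapunov form $G$. After scaling $G$, we may assume that $\dot G\le-cG$ along $f$ wherever $G\ge1/2$. Let $\tilde V=V+G^L$.

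On $\{G\le1/2\}$ we have $-\dot V\ge cs^M$ for some $M$, while $|LG^{L-1}\dot G|\le CL2^{-L}s^M$ for $L>M$. On $\{G\ge1/2\}$ both $V$ and $G^L$ have negative derivative. So for large $L$, the polynomial $\tilde V$ is a Lyapunov function with top homogeneous component $G^L$.

Apply Theorem~\ref{thm:APplanar} to $\tilde V^2$, and let $W=(1+\tilde V^2)^{2k}-1$. Then $W$ is a Lyapunov function, it is sos by the binomial formula, and $-\dot W$ is sos.
\end{proof}

For homogeneous fields, genericity can be replaced by an arbitrarily small stability margin.

\begin{theorem}\label{thm:homog}
Let $f$ be a homogeneous polynomial vector field of odd degree $d$, and let $f_t=f+ts^{(d-1)/2}x$. If $f_{t_0}$ has a polynomial Lyapunov function, not necessarily homogeneous, then for every $t<t_0$ the field $f_t$ has a Lyapunov form and an sos Lyapunov function. In particular, Problem~1 has a positive answer for $f_t$ for all but at most one $t\in\R$.
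\end{theorem}

\begin{proof}
Write the Lyapunov function as $V=P_1+\dots+P_r$, where the $P_i$ are forms of degrees $l_1>\dots>l_r>0$. Put $Z_0=\R^n$ and $Z_i=\{P_1=\dots=P_i=0\}$, so that $Z_r=\{0\}$.

Let $x\in Z_{i-1}$, and let $y$ lie on the forward orbit of $x$ under $f_{t_0}$. By homogeneity of the field, $0\le V(\lambda y)\le V(\lambda x)$ for all $\lambda>0$. Letting $\lambda\to\infty$ gives $y\in Z_{i-1}$ and $0\le P_i(y)\le P_i(x)$. By Euler's identity,
\begin{equation}\label{eq:strata}
P_i\ge0\quad\text{and}\quad\langle\nabla P_i,f_t\rangle\le-(t_0-t)\,l_i\,s^{(d-1)/2}P_i\qquad\text{on }Z_{i-1}.
\end{equation}

Fix $t<t_0$. By downward induction on $i$, we construct positive definite forms $U_i$ whose derivative along $f_t$ is negative on $Z_i\setminus\{0\}$. Take $U_r=s$. Given $U_i$, choose positive integers $a,b$ such that $P_i^{2a}$ and $U_i^b$ have the same degree, and let $U_{i-1}=P_i^{2a}+\beta U_i^b$.

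On the compact set $Z_{i-1}\cap S^{n-1}$, the derivative of $U_i^b$ is negative near $Z_i$. By (\ref{eq:strata}), the derivative of $P_i^{2a}$ is nonpositive on this set and negative off $Z_i$. So a small $\beta>0$ completes the induction step. Thus $U_0$ is a Lyapunov form for $f_t$, and Theorem~\ref{thm:rate} gives an sos Lyapunov function.
\end{proof}

\end{document}
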